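# Approximating Quantized Channel Capacity Via Maximum Likelihood: A ln ln K Guarantee That Is Asymptotically Tight Under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver with limited resolution merges the $M$ outputs of an $N$-input discrete memoryless channel into $K$ levels. The best achievable rate $C_K$ is the maximum of the mutual information over both the input distribution and the quantizer. We study this nonconvex problem for arbitrary channels that are given by their transition matrix and have no input cost constraint. We give a deterministic algorithm that uses $O(NM(K+\log M))$ arithmetic operations and attains $C_K$ within a factor $\ln\ln\min\{N,K\}+O(1)$. It returns either a binary input with its optimal quantizer, or a greedily chosen constellation with maximum likelihood decisions and an erasure level. Assuming the randomized Exponential Time Hypothesis (ETH), we prove that for some constant $c$ no polynomial-time algorithm attains the factor $\ln\ln K-c\ln\ln\ln K$ for all large $K$. Under this hypothesis, the optimal factor is therefore $(1+o(1))\ln\ln K$. Without any hypothesis, we show that the unquantized capacity is at most $(\ln\ln N+O(1))\max\{C_N,\ln 2\}$ nats, and that the leading term cannot be improved.

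**Index Terms**—Quantization, channel capacity, maximum likelihood, mutual information, approximation, hardness of approximation.

## I. Introduction

A digital receiver quantizes the channel output $Y$ to a variable $Z$ with $K$ values before it decodes. The rate of reliable communication is then $I(X;Z)$, where $X$ is the channel input. The designer chooses the quantizer, for which there are $K^M$ candidates, and usually the input distribution as well. Each choice affects the other, and the joint problem is not convex.

Most algorithmic work fixes the input distribution. Maximizing $I(X;Z)$ is then equivalent to minimizing the entropy impurity $H(X|Z)$. For binary inputs, Kurkoski and Yagi [2] solved this problem by dynamic programming, and Iwata and Ozawa [3] accelerated their method. In general, minimizing the impurity is NP-hard [4] and APX-hard [5]. Cicalese *et al.* [6] gave an $O(\log^2\min\{N,K\})$-approximation. Nguyen, Le and Nguyen [1] analyzed the maximum likelihood quantizer by placing its impurity between two bounds, which generalize Fano's inequality and the Boyd–Chiang capacity bound [7]. The related information bottleneck problem was recently shown to be NP-hard [8].

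Communication is a main motivation of [1], but a guarantee on the impurity does not give a guarantee on the rate. A quantizer can have nearly minimum impurity and keep a vanishing fraction of the achievable information (Example 1). Bhatt *et al.* [9] studied how large a fraction a quantizer can keep when the input is fixed. The joint design of input and quantizer has been studied for Gaussian channels [10], [11], for binary inputs [12], [13], and by iterative methods for threshold quantizers [14]. To our knowledge, its approximability on general channels had not been determined.

This paper makes three contributions.

- We give a low-complexity algorithm whose rate is within a factor $\ln\ln\min\{N,K\}+O(1)$ of the quantized capacity on every channel (Theorem 3).
- Under the randomized ETH, we prove that no polynomial-time algorithm improves the factor $\ln\ln K$ by more than an additive $O(\ln\ln\ln K)$ (Theorem 4). Under this hypothesis the algorithm is optimal, including the leading constant.
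- We determine, unconditionally and to leading order, the worst-case ratio between the unquantized capacity and $\max\{C_N,\ln 2\}$ (Theorem 5). This measures the loss from hard decisions outside the low-rate regime.

All three results allow any input distribution and impose no average cost constraint. They describe growth with $K$ and $N$. The additive constant that we prove is large and has not been optimized.

The plan of bounding the optimum from both sides through the success probability of maximum likelihood decoding comes from [1]. We apply it at every rate and then integrate. The closest algorithmic work is that of Barman and Fawzi [15], who maximize the success probability for a given number of messages. We use their greedy choice of codewords, and their observation that slightly fewer messages remove the loss of $1-1/e$. Decoding with an erasure option is classical [16]. Our reduction uses small partial solutions as symbols, as in birthday repetition [17] and its applications to dense subgraphs [18], [19]. Counting such solutions by entropy is in the spirit of [18], and random subsampling of such instances appears in [20]. The new part is a channel that turns a very small entropy gap into a capacity gap of $\ln\ln K$.

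Section II formulates the problem. Section III presents the algorithm and Section IV analyzes it. Section V proves the hardness result, Section VI treats hard decisions, and Section VII concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

### A. Quantized capacity

A channel has an input alphabet $\mathcal X$ of size $N\ge2$, an output alphabet $\mathcal Y$ of size $M\ge 2$, and rows $W_x(y)=p(y|x)$. For $B\subseteq\mathcal Y$ we write $W_x(B)=\sum_{y\in B}W_x(y)$. A *$K$-level quantizer*, $K\ge2$, is a map $Q$ on $\mathcal Y$ with at most $K$ values. We write $Z=Q(Y)$, and $V_x$ for the distribution of $Z$ given $X=x$.

A *design* consists of an input distribution $P$ and a $K$-level quantizer $Q$. The *quantized capacity* is
$$C_K=\max_{P,Q} I(X;Z).$$
The unquantized capacity is $C=C_M$, so we may assume $K\le M$ when running an algorithm.

An instance consists of the matrix $W$ and the number $K$. An *$\alpha$-approximation algorithm* returns a design with $I(X;Z)\ge C_K/\alpha$. A randomized algorithm must do so with probability at least $2/3$. Information is measured in nats, $h(\cdot)$ is the binary entropy, and $t^+=\max\{t,0\}$.

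**Example 1.** Let $N=K=3$. On input $x$, the output is $(1,x)$ with probability $\epsilon$ and $(0,x)$ with probability $\epsilon$. Otherwise it is $(0,x')$ for a uniformly random $x'$. Under the uniform input, the maximum likelihood quantizer merges $(0,x)$ with $(1,x)$. Its impurity is within a factor $1+O(\epsilon)$ of the minimum, because $H(X|Y)=\ln3-O(\epsilon)$. However, the resulting symmetric channel has capacity $O(\epsilon^2)$. Using two inputs and treating every output $(0,\cdot)$ as an erasure gives $\epsilon\ln 2$.

### B. Standard inequalities

Let $D$ denote the Kullback–Leibler divergence, and let $\Delta(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. We use three standard facts.

**(F1)** For every distribution $q$, we have $I(X;Z)\le\sum_xP(x)D(V_x\|q)$. Equality holds when $q$ is the distribution of $Z$.

**(F2)** The function $\sqrt\Delta$ is a metric, $\Delta$ is convex in each argument, and $\Delta\le D$. Also, $a\le 2b+2(\sqrt a-\sqrt b)^2$ for all $a,b\ge0$.

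**(F3)** If an event has probability $s>0$ under $p$ and at most $t$ under $q$, then $D(p\|q)\ge s\ln(s/t)-s$. This form of Fano's inequality follows from data processing and $(1-s)\ln(1-s)\ge -s$.

## III. Capacity Maximization Algorithm

The algorithm compares two kinds of designs. Binary inputs collect the information carried by bounded likelihood ratios. Larger constellations with an erasure level collect the information carried by large ratios.

We use one subroutine. For two inputs and a fixed input distribution, a $K$-level quantizer with maximum mutual information can be found in $O(M\log M+KM)$ operations [2], [3].

---

**Algorithm 1.** Maximum likelihood with erasures.

**Input:** $W$ and $K$. Fix an arbitrary reference input $x_0$.

**Step 1 (binary designs).** For each $x\ne x_0$, record the uniform distribution on $\{x_0,x\}$ together with its optimal $K$-level quantizer.

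**Step 2 (maximum likelihood designs).** For each $L\in\{2,4,8,\dots\}$ with $L\le K-1$:

1. Set $\nu_0(y)=L\,W_{x_0}(y)$.
2. For $j=1,\dots,L$, choose $x_j$ to maximize $\sum_y(W_x(y)-\nu_{j-1}(y))^+$ over $x\in\mathcal X$. Call the maximum $\delta_j$, and set $\nu_j(y)=\max\{\nu_{j-1}(y),W_{x_j}(y)\}$. Repeated inputs are allowed.
3. If $\max_{1\le j\le L}W_{x_j}(y)>\nu_0(y)$, let $Q(y)$ be the smallest maximizing index $j$. Otherwise let $Q(y)=0$, the erasure level.
4. Record $Q$ together with the input $X=x_J$, where $J$ is uniform on $\{1,\dots,L\}$.

**Return:** the recorded design with the largest mutual information.

---

**Time complexity of Algorithm 1:** Step 1 makes $N-1$ calls to the subroutine. Step 2 takes $O(LNM)$ operations for each $L$, including the evaluation of the design. The total is $O(NM(K+\log M))$, where a logarithm counts as one operation.

For a rational channel, Pinsker's inequality shows that a nonzero $C_K$ is at least $2^{-\mathrm{poly}}$ in the input length. Polynomially many digits therefore suffice to run the algorithm in polynomial time with negligible loss.

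## IV. Approximation Analysis

In this section, $T$ is the mutual information of the returned design and $\bar K=\min\{N,K\}$. Step 1 controls the distances between the rows of every quantized channel.

**Lemma 1.** For every $K$-level quantizer and every $x$, we have $\Delta(V_x,V_{x_0})\le4T$. Moreover, $\Delta(V_x,q)\le16T$ for every convex combination $q$ of the rows $V_{x'}$.

*Proof.* Let $v=(V_x+V_{x_0})/2$. By Step 1, (F1) and (F2),
$$T\ge\tfrac12D(V_x\|v)+\tfrac12D(V_{x_0}\|v)\ge\tfrac12\Delta(V_x,v)+\tfrac12\Delta(V_{x_0},v)\ge\tfrac14\Delta(V_x,V_{x_0}).$$
The triangle inequality gives $\Delta(V_x,V_{x'})\le16T$, and convexity gives the second claim. ∎

Fix an optimal design $(P^*,Q^*)$ with rows $V^*_x$. For each level $z$, choose an input that maximizes $V^*_x(z)$. Let $\mathcal S$ be the set of chosen inputs, so $|\mathcal S|\le\bar K$. Define
$$q=\frac12\sum_xP^*(x)V^*_x+\frac1{2|\mathcal S|}\sum_{x\in\mathcal S}V^*_x,\qquad \Lambda(x,z)=\frac{V^*_x(z)}{q(z)}.$$
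Levels with $q(z)=0$ never occur and are discarded. By construction, $\Lambda\le2\bar K$. By Lemma 1,
$$\sum_{x,z}P^*(x)q(z)\big(\sqrt{\Lambda(x,z)}-1\big)^2\le16T.\tag{1}$$
Both of our bounds are stated in terms of the tail probability
$$\eta(R)=\Pr[\ln\Lambda(X,Z)>R]$$
under the optimal design. It vanishes for $R\ge\ln(2\bar K)$.

**Theorem 1 (Upper bound).** $\displaystyle C_K\le528\,T+\int_{30}^{\infty}\eta(R)\,dR.$

*Proof.* Let $\phi(u)=u\ln u-u+1$ and $t=\sqrt u$. We use $\ln t\le t-1$. For $t\le1$ it gives $\phi(u)\le(2t+1)(t-1)^2\le3(t-1)^2$. For $t\ge1$ it gives
$$\phi(u)=(t-1)^2\ln u+2(2t-1)\ln t-(t^2-1)\le(3+\ln u)(t-1)^2.$$
Since $(t-1)^2\le u$ for $u\ge1$, every $u\ge0$ satisfies
$$\phi(u)\le33(\sqrt u-1)^2+u(\ln u-30)^+.$$
By (F1) and (1),
$$C_K\le\sum_{x,z}P^*(x)q(z)\phi(\Lambda(x,z))\le33\cdot16\,T+\mathbb E(\ln\Lambda(X,Z)-30)^+.$$
The last expectation equals the stated integral. ∎

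**Remark 1 (Boyd–Chiang bound).** Taking $q(z)$ proportional to $\max_xV^*_x(z)$ in (F1) yields the bound of [7]. Our $q$ uses the entire rows that attain these maxima. This keeps $q$ in the convex hull of the rows, where Lemma 1 applies.

**Theorem 2 (Lower bound).** For $30\le R\le\ln(2\bar K)$,
$$T\left(\frac1R+\frac{6\ln R+204}{R^2}\right)\ge\eta(R).$$

*Proof.* Write $\eta=\eta(R)$. If $\Lambda>e^R$, then $(\sqrt\Lambda-1)^2\ge(1-e^{-15})^2\Lambda$. Hence (1) gives $\eta\le17T$.

Let $L$ be the power of two with $e^R/(2R^2)<L\le e^R/R^2$. Then $2\le L\le K-1$, so Step 2 tries this value.

*Every greedy gain is nearly $\eta$.* Let
$$E_x=\{y:\Lambda(x,Q^*(y))>e^R\},\qquad\theta(z)=P^*\{x:\Lambda(x,z)>e^R\}.$$
Then $\sum_xP^*(x)W_x(E_x)=\eta$, and
$$e^R\theta(z)q(z)\le\sum_{x:\Lambda(x,z)>e^R}P^*(x)V^*_x(z)\le2q(z).$$
It follows that $\theta(z)\le2e^{-R}$ and $\sum_z\theta(z)q(z)\le e^{-R}\eta$. For every input $x'$, (F2) and Lemma 1 now give
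$$\sum_xP^*(x)W_{x'}(E_x)=\sum_z\theta(z)V^*_{x'}(z)\le2e^{-R}\eta+4e^{-R}\Delta(V^*_{x'},q)\le98\,Te^{-R}.$$
The function $\nu_{j-1}$ is at most $LW_{x_0}+\sum_{1\le i<j}W_{x_i}$, which is a sum of at most $2L$ rows. A maximum is at least an average, so
$$\delta_j\ge\sum_xP^*(x)\big(W_x(E_x)-\nu_{j-1}(E_x)\big)\ge\eta-\frac{196\,T}{R^2}.\tag{2}$$

*The gains yield mutual information.* Consider the design recorded for $L$. Let $B$ be the set of outputs that are not erased, and let $s=\Pr[Z=J]=\nu_L(B)/L$. Since $\nu_L=\nu_0$ outside $B$, we have $\sum_j\delta_j=\nu_L(B)-LW_{x_0}(B)$. Together with (2), this gives
$$s\ge\eta-196\,T/R^2,\qquad W_{x_0}(B)\le s.\tag{3}$$
If $s=0$, the theorem follows from (3). Assume $s>0$.

Apply Lemma 1 to this quantizer, and sum the last inequality of (F2) over the levels $1,\dots,L$. This gives $W_{x_j}(B)\le2s+8T$ for each $j$. Under the product of the marginals of $J$ and $Z$, the event $Z=J$ therefore has probability at most $(2s+8T)/L$. By (F3),
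$$T\ge I(X;Z)=I(J;Z)\ge s\ln\frac{sL}{2s+8T}-s.$$
With $u=T/s$, this reads
$$u+1+\ln(2+8u)\ge\ln L\ge R-2\ln R-\ln2.$$
If $u\le R$, then $2+8u\le9R$, and hence $u\ge R-3\ln R-4$. The same bound is obvious if $u>R$. Since $3\ln R+4\le R/2$ for $R\ge30$,
$$s\le\frac{T}{R-3\ln R-4}\le T\left(\frac1R+\frac{6\ln R+8}{R^2}\right).$$
Combining this with (3) completes the proof. ∎

**Theorem 3 (Approximation guarantee).** On every channel, Algorithm 1 is a $(\ln\ln\min\{N,K\}+536)$-approximation for $C_K$.

*Proof.* If $\ln(2\bar K)\le30$, Theorem 1 gives $C_K\le528\,T$, which suffices. Otherwise, Theorems 1 and 2 give
$$C_K\le T\left(528+\ln\frac{\ln(2\bar K)}{30}+\frac{6\ln30+210}{30}\right)\le T(\ln\ln\bar K+536).\qquad∎$$

## V. Hardness of Approximation

The *randomized ETH* states that, for some $\delta>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\delta m})$. By sparsification [21], it does not matter whether clauses or variables are counted.

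**Theorem 4 (Hardness).** Assume the randomized ETH. There is a constant $c$ such that no randomized polynomial-time algorithm is an $\alpha(K)$-approximation for all sufficiently large $K$, where
$$\alpha(K)=\ln\ln K-c\ln\ln\ln K.$$
This holds even if the algorithm only has to output a number in $[C_K/\alpha(K),\,C_K]$.

Our channel outputs a hash of $k$ random coordinates of its input, where $k$ is also random. A $K$-level receiver can use a hash only when the hashed string has little more entropy than the hash length. If the formula is satisfiable, one input distribution matches every hash length, and the contributions form a harmonic sum. If it is unsatisfiable, no input distribution does much better than one tuned to a single length.

### A. Hash channels

For $1\le r\le k$, let $\mathcal H(k,r,d)$ be the family of maps $\{0,1\}^k\to\{0,1\}^r$ indexed by the $2^{kd}$ polynomials of degree less than $d$ over $\mathbb F_{2^k}$. Each map evaluates its polynomial and keeps the first $r$ bits. The values of a random member at any $d$ or fewer distinct points are independent and uniform [22].

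For an input distribution $P$, write $\imath(x)=\ln(1/P(x))$.

**Lemma 2 (Quantizing a hash).** Let $2^r\le K$, $d\ge3\ln K$ and $R=r\ln2$. Let $U\in\{0,1\}^k$ be a function of $X$, and let $g$ be uniform in $\mathcal H(k,r,d)$ and independent of $X$. Let $Z$ be a function of $(g,g(U))$ with at most $K$ values. Then there is a set $\mathcal E$ of at most $6dRe^R$ strings such that, for every $t\ge 0$,
$$I(X;Z)\le5+\mathbb E\big[\imath(X)\mathbf 1\{\imath(X)\le t\}\big]+R\Pr[\imath(X)>t,\ U\in\mathcal E].$$

*Proof.* See Appendix A. ∎

We mix hash lengths with the weights
$$\omega_k=\frac{k_0}{k(k+1)},\qquad k_0\le k\le k_1.$$
These weights telescope, and their sum is less than one. For all $v\ge0$ and $\beta>0$,
$$\sum_kk\,\omega_k\ge k_0\ln\frac{k_1}{k_0+1},\qquad\quad v\sum_{k:\,k\beta\ge v}\omega_k\le k_0\beta.\tag{4}$$

### B. The reduction

We use the quasi-linear PCP theorem of Dinur [23], which builds on [24], followed by the textbook reduction from 3-SAT to independent set. Together they give a constant $\epsilon\in(0,1)$, an integer $c_0\ge1$, and a polynomial-time map with the following properties. A 3-CNF formula with $m$ clauses, $m$ large, is mapped to a graph $G$ on $n=3a$ vertices, where $m\le n\le m(\ln m)^{c_0}$.

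- If the formula is satisfiable, $G$ has an independent set of size $a$.
- Otherwise, every independent set of $G$ has size at most $(1-\epsilon)a$.

From now on, $n$ is sufficiently large. Set
$$w=\left\lceil\frac{a}{(\ln n)^{c_0+1}}\right\rceil,\qquad\rho=\frac wa,\qquad\sigma=\frac{h(\rho)}3,\qquad\gamma=\rho^5,$$
$$k_0=\lceil\gamma^{-3}\rceil,\qquad k_1=\lfloor n^{1/5}\rfloor,\qquad K=n^{2k_1},\qquad d=6k_1\lceil\log_2n\rceil,\qquad\Gamma=k_0\sigma.$$
Then $k_0$ is polylogarithmic in $n$, $\Gamma\to\infty$, and
$$k\gamma^2\ge\ln^4n\quad\text{for all }k\ge k_0.\tag{5}$$
For $k_0\le k\le k_1$, choose an integer $r_k$ such that $R_k=r_k\ln2$ satisfies
$$k(\sigma+\gamma)\le R_k\le k(\sigma+\gamma)+1.$$
Since $\sigma\to0$, we have $1\le r_k\le k$.

**Inputs.** Identify vertex sets with words in $\{0,1\}^n$. Let $\lambda$ be the power of two for which $\mu=\lambda\binom aw$ lies in $[2^{\lceil\sqrt n\rceil},2^{\lceil\sqrt n\rceil+1})$. Since $\binom aw\ge e^{n\sigma}/(a+1)$, we have $\lambda\le1$. Form $\mathcal X$ by keeping each independent set of size $w$ independently with probability $\lambda$. If fewer than two words are kept, the reduction answers "unsatisfiable".

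**Outputs.** On input $x$, the channel selects $k$ with probability $\omega_k$. With the remaining probability it outputs a fixed symbol $\perp$. Given $k$, it draws $\mathbf i=(i_1,\dots,i_k)\in\{1,\dots,n\}^k$ and $g\in\mathcal H(k,r_k,d)$ uniformly and independently, and outputs
$$Y=(k,\ \mathbf i,\ g,\ g(x_{\mathbf i})),\qquad x_{\mathbf i}=(x_{i_1},\dots,x_{i_k}).$$

**Size.** We have $\ln N\le nh(\rho)=O(m\ln\ln m/\ln m)$ and $\ln M=O(n^{2/5}\ln n)$. All transition probabilities are rational with $\mathrm{poly}(n)$ bits. The instance can therefore be written in time $2^{o(m)}$.

### C. The capacity gap

**Lemma 3 (Satisfiable formulas).** If the formula is satisfiable, then with probability $1-o(1)$ over the choice of $\mathcal X$,
$$C_K\ge\Gamma\big(\ln(k_1/k_0)-1\big).$$

*Proof.* See Appendix B. ∎

For unsatisfiable formulas, we show that no coordinatewise model compresses many words of $\mathcal X$ to a rate near $\sigma$.

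A *predictor* is an array $\pi_i(b)$, with $1\le i\le n$ and $b\in\{0,1\}$. Its entries lie in $\{1/n,2/n,\dots,1\}$ and satisfy $\pi_i(0)+\pi_i(1)\le1+2/n$. A word $x$ is *cheap* for $\pi$ if
$$\frac1n\sum_{i=1}^n\ln\frac1{\pi_i(x_i)}\le\sigma+4\gamma.$$
We call $\mathcal X$ *spread* if it contains at most $n^2$ cheap words for each predictor.

**Lemma 4.** If the formula is unsatisfiable, then $\mathcal X$ is spread with probability $1-o(1)$.

*Proof.* See Appendix C. ∎

**Lemma 5.** Let $\mathcal X$ be spread, let $P$ be any distribution on $\mathcal X$, and let $k_0\le k\le k_1$. For each $\mathbf i$, let $\mathcal E_{\mathbf i}\subseteq\{0,1\}^k$ have size at most $ne^{R_k}$. If $\mathbf i$ is uniform and independent of $X$, then
$$\Pr\big[\imath(X)>k(\sigma+4\gamma),\ X_{\mathbf i}\in\mathcal E_{\mathbf i}\big]\le3/n.$$

*Proof.* See Appendix D. ∎

**Lemma 6.** If $\mathcal X$ is spread, then $C_K\le\Gamma(1+1/\ln n)$.

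*Proof.* Fix any design. The pair $(k,\mathbf i)$ is independent of $X$, so $I(X;Z)\le I(X;Z\,|\,k,\mathbf i)$. The outcome $\perp$ contributes zero to the right side.

For each $(k,\mathbf i)$, apply Lemma 2 with $U=X_{\mathbf i}$ and $t=k(\sigma+4\gamma)$. Since $6dR_k\le n$, Lemma 5 applies to the resulting sets. Using $3R_k/n\le1$ and then (4), we obtain
$$I(X;Z)\le6+\mathbb E\Big[\imath(X)\sum_{k:\,k(\sigma+4\gamma)\ge\imath(X)}\omega_k\Big]\le6+k_0(\sigma+4\gamma)\le k_0(\sigma+5\gamma).$$
Finally, $5\gamma/\sigma\le15\rho^4\le1/\ln n$. ∎

*Proof of Theorem 4.* Our parameters satisfy
$$\ln\ln K=\ln k_1+\ln(2\ln n),\qquad\ln k_0=O(\ln\ln n),\qquad\ln\ln\ln K=\ln\ln n-O(1).$$
Hence there is a constant $c$ such that $\alpha(K)\le\ln(k_1/k_0)-3$ for all large $n$.

Suppose that a polynomial-time algorithm estimates $C_K$ within this factor, and run it on the channel above. If the formula is satisfiable, Lemma 3 shows that the estimate is at least
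$$\Gamma\,\frac{\ln(k_1/k_0)-1}{\ln(k_1/k_0)-3}\ge\Gamma\Big(1+\frac2{\ln n}\Big).$$
If the formula is unsatisfiable, Lemmas 4 and 6 show that the estimate is at most $\Gamma(1+1/\ln n)$.

Each statement holds with probability at least $2/3-o(1)$. A constant number of repetitions therefore decides satisfiability with bounded error in time $2^{o(m)}$, contradicting the hypothesis. If the algorithm returns a design, we obtain the estimate by evaluating its mutual information. ∎

**Remark 2.** Repeating rows does not change $C_K$. The theorem therefore also holds for instances with $N\ge K$, where the guarantee of Theorem 3 is $\ln\ln K+O(1)$.

## VI. The Loss of Hard Decisions

A hard-decision receiver has as many levels as the channel has inputs, so its best rate is $C_N$. The same tools compare this rate with the unquantized capacity $C$, without any complexity assumption.

**Theorem 5 (Hard decisions).**

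(a) Every channel with $N$ inputs satisfies $C\le(\ln\ln N+536)\max\{C_N,\ln2\}$.

(b) For every sufficiently large power of two $N$, some channel with $N$ inputs satisfies
$$C\ge\big(\ln\ln N-2\ln\ln\ln N-O(1)\big)\max\{C_N,\ln2\}.$$

*Proof.* (a) Apply Theorem 3 with $K=M$. A design from Step 1 has mutual information at most $\ln2$. In Step 2, no output is assigned to a copy of $x_0$ or to a later copy of a repeated input. Such a design therefore uses at most $N$ levels, including the erasure. Thus $T\le\max\{C_N,\ln2\}$.

(b) Let $\mathcal X=\{0,1\}^n$, $K=N=2^n$, $k_0=\lceil\ln^2n\rceil$ and $k_1=n$. With probability $\omega_k$, the channel outputs $(k,g,g(x))$ for a uniform $g\in\mathcal H(n,k,3n)$. With the remaining probability it outputs $\perp$.

For independent uniform inputs $X$ and $X'$, Jensen's inequality gives
$$H(g(X)\,|\,g)\ge-\ln\Pr[g(X)=g(X')]\ge(k-1)\ln2.$$
By (4), $C\ge k_0\ln2\cdot(\ln(n/k_0)-1)$.

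Now fix any $N$-level design. For each $k$, apply Lemma 2 with $U=X$ and $t=k\beta$, where $\beta=\ln2+4/\ln n$. The set $\mathcal E$ has at most $18n^22^k$ elements, and $e^{-t}\le2^{-k}n^{-4}$. The last term in Lemma 2 is therefore at most $18/n\le 1$. Conditioning on $k$ and using (4) gives
$$C_N\le k_0\beta+6=k_0\ln2\cdot\big(1+O(1/\ln n)\big).$$
This upper bound exceeds $\ln 2$. The ratio of the two bounds is $\ln n-2\ln\ln n-O(1)$, which proves the claim. ∎

## VII. Conclusion

Binary signaling and maximum likelihood decoding with erasures together attain the quantized capacity of every channel without cost constraints within a factor $\ln\ln K+O(1)$. Under the randomized ETH, no polynomial-time method has a smaller leading term. The factor arises because one design may collect information at many rates at once, and such a design can be hard to find. Reducing the additive constant and allowing average cost constraints remain open.

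## Appendix

### A. Proof of Lemma 2

Let $(g,b)$ be uniform on $\mathcal H(k,r,d)\times\{0,1\}^r$. Let $B_z$ be the event that this pair is quantized to $z$, and let $q(z)=\Pr[B_z]$. The indicators $\xi_u=\mathbf 1\{g(u)=b\}$ are $d$-wise independent with mean $e^{-R}$.

The distribution of $Z$ given $U=u$ is
$$V_u(z)=e^R\,\mathbb E[\xi_u\mathbf 1_{B_z}]\le e^Rq(z).$$
In particular, $D(V_u\|q)\le R$ for every $u$. We show that this divergence is at most $4$ for all but a few $u$.

Call $z$ *rare* if $q(z)<e^{-d}$. Under any $V_u$, the rare levels have total mass at most $Ke^{R-d}\le1/K$.

For a level $z$ that is not rare, let
$$\mathcal U_z=\{u:V_u(z)>6q(z)\},\qquad S=\sum_{u\in\mathcal U_z}\xi_u,\qquad\bar s=\mathbb ES.$$
For $j<d$ and any $u_1,\dots,u_j$, limited independence gives
$$\mathbb E[S\,\xi_{u_1}\cdots\xi_{u_j}]\le(\bar s+j)\,\mathbb E[\xi_{u_1}\cdots\xi_{u_j}].$$
By induction, $\mathbb ES^d\le(\bar s+d)^d$. Hölder's inequality then yields
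$$6\bar s\,q(z)\le\mathbb E[S\mathbf 1_{B_z}]\le q(z)^{1-1/d}(\bar s+d)\le3q(z)(\bar s+d).$$
Thus $\bar s\le d$, and
$$\sum_{u\in\mathcal U_z}V_u(z)=e^R\,\mathbb E[S\mathbf 1_{B_z}]\le6de^Rq(z).$$

Let $\kappa_u$ be the $V_u$-mass of the non-rare levels $z$ with $u\in\mathcal U_z$. Summing over $z$ gives $\sum_u\kappa_u\le6de^R$. Hence $\mathcal E=\{u:\kappa_u>1/R\}$ has at most $6dRe^R$ elements. For $u\notin\mathcal E$,
$$D(V_u\|q)\le\ln6+R\kappa_u+R/K\le4.$$

Let $\bar V$ be the distribution of $Z$, and let $u(x)$ be the value of $U$ when $X=x$. Since $\bar V\ge P(x)V_{u(x)}$, we have $D(V_{u(x)}\|\bar V)\le\imath(x)$. Applying (F1) with the distribution $(q+\bar V)/2$ gives
$$I(X;Z)\le\ln2+\mathbb E\min\{\imath(X),\,D(V_U\|q)\}.$$
When $\imath(X)\le t$, bound the minimum by $\imath(X)$. Otherwise, bound it by $4$ if $U\notin\mathcal E$ and by $R$ if $U\in\mathcal E$. ∎

### B. Proof of Lemma 3

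Let $A$ be an independent set of size $a$. Let $X$ be uniform on the words of $\mathcal X$ that are contained in $A$.

*Comparison with independent bits.* Let $\tilde X$ be a uniform $w$-subset of $A$. For each triple $(k,\mathbf i,u)$, consider the number of kept words $x\subseteq A$ with $x_{\mathbf i}=u$. It has mean $\mu\Pr[\tilde X_{\mathbf i}=u]$ and variance at most $\mu$.

There are at most $k_1(2n)^{k_1}<K$ triples. By Chebyshev's inequality, all these counts are within $\mu^{3/4}$ of their means with probability at least $1-K\mu^{-1/2}=1-o(1)$. Fix such an $\mathcal X$. For every $\mathbf i$, the total variation distance between $X_{\mathbf i}$ and $\tilde X_{\mathbf i}$ is then $O(2^k\mu^{-1/4})\le1/n$.

Fix $k$. Given $\mathbf i$, let $U_1,\dots,U_k$ be independent bits, where $U_j$ has mean $\rho$ if $i_j\in A$ and is zero otherwise. The indices are distinct except with probability at most $k^2/n$. For distinct indices, $\tilde X_{\mathbf i}$ and $U$ correspond to sampling without and with replacement from an urn of $a$ bits, so their distance is at most $k^2/a$. We can therefore couple $X_{\mathbf i}$ and $U$, with the same $\mathbf i$, so that
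$$\Pr[X_{\mathbf i}\ne U]\le(1+4k^2)/n\le n^{-1/2}.\tag{6}$$

*The quantizer.* Let $p_{\mathbf i}$ be the distribution of $U$ given $\mathbf i$, and let
$$\mathcal L_{\mathbf i}=\{u:p_{\mathbf i}(u)\ge e^{-k(\sigma+\gamma/2)}\}.$$
The variable $-\ln p_{\mathbf i}(U)$ is a sum of $k$ independent terms in $[0,\ln n]$, each with mean $\sigma$. By Hoeffding's inequality and (5), $\Pr[U\notin\mathcal L_{\mathbf i}]\le1/n$.

Given the output $(k,\mathbf i,g,b)$, let $\hat U$ be the first $u\in\mathcal L_{\mathbf i}$ with $g(u)=b$, or the zero string if there is none. The quantizer outputs $Z=(k,\mathbf i,\hat U)$ and keeps $\perp$ as a separate level. It has at most $K$ levels.

Another member of the list has the same hash as $X_{\mathbf i}$ with probability at most $|\mathcal L_{\mathbf i}|e^{-R_k}\le e^{-k\gamma/2}\le1/n$. Hence
$$\Pr[\hat U\ne X_{\mathbf i}]\le2n^{-1/2}.\tag{7}$$

*The rate.* Since $k\le n^{1/5}$, Fano's inequality applied to (6) and (7) gives $H(U|X_{\mathbf i})\le1$ and $H(X_{\mathbf i}|\hat U)\le1$. Also $H(U|\mathbf i)=k\sigma$. Therefore, for each $k$,
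$$I(X;\hat U\,|\,\mathbf i)\ge H(X_{\mathbf i}\,|\,\mathbf i)-1\ge k\sigma-2.$$
The pair $(k,\mathbf i)$ is part of $Z$ and is independent of $X$. By (4),
$$I(X;Z)\ge\sum_k\omega_k(k\sigma-2)\ge\Gamma\ln\frac{k_1}{k_0+1}-2\ge\Gamma\big(\ln(k_1/k_0)-1\big).\qquad∎$$

### C. Proof of Lemma 4

Fix a predictor $\pi$. We claim that at most $e^{n(\sigma-\gamma)}$ independent sets of size $w$ are cheap for $\pi$.

Suppose otherwise. Let $X$ be uniform on these sets and let $p_i=\Pr[X_i=1]$, so that $\sum_ip_i=w$. Gibbs' inequality gives $h(p_i)\le\mathbb E\ln(1/\pi_i(X_i))+2/n$. Hence
$$n(\sigma-\gamma)\le H(X)\le\sum_ih(p_i)\le n(\sigma+5\gamma).\tag{8}$$
Let $S=\{i:p_i\ge\rho^2\}$.

*Case 1: $|S|\le(1-\epsilon/2)a$.* By concavity,
$$h(p)\le p\ln\frac{1-\rho}\rho+\ln\frac1{1-\rho}.$$
Summing over $S$ gives
$$\sum_{i\in S}h(p_i)\le a\,h(\rho)-(a-|S|)\ln\frac1{1-\rho}\le n\sigma-\frac{\epsilon\rho n}6.$$
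The other coordinates contribute at most $nh(\rho^2)=o(\rho n)$. Since $\gamma=o(\rho)$, this contradicts (8).

*Case 2: $|S|>(1-\epsilon/2)a$.* Take a maximal matching in the subgraph induced by $S$. The unmatched vertices of $S$ form an independent set, so the matching has at least $\epsilon a/4$ edges.

On an edge $ij$, the event $X_i=X_j=1$ is impossible. Data processing gives
$$I(X_i;X_j)\ge-\ln(1-p_ip_j)\ge\rho^4.$$
Grouping the coordinates along the matching,
$$H(X)\le\sum_ih(p_i)-\frac{\epsilon a\rho^4}4\le n\Big(\sigma+5\gamma-\frac{\epsilon\rho^4}{12}\Big).$$
Since $\gamma=o(\rho^4)$, this also contradicts (8). The claim follows.

The expected number of cheap words kept in $\mathcal X$ is thus at most
$$\lambda e^{n(\sigma-\gamma)}\le\mu(a+1)e^{-\gamma n}\le1.$$
Words are kept independently, so at least $n^2$ of them are kept with probability at most $1/(n^2)!$. There are at most $n^{2n}$ predictors, and $n^{2n}/(n^2)!\to0$. ∎

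### D. Proof of Lemma 5

The *history at time $j$* is $(i_1,X_{i_1},\dots,i_j,X_{i_j})$. Let $p_j$ be the $P$-mass of the words consistent with this history, so that $1=p_0\ge\dots\ge p_k$.

For $0\le j<k$, define a predictor $\pi^j$ as follows. Take the conditional probability of $X_i=b$ given the history at time $j$, and round it up to the nearest positive multiple of $1/n$. Let $F_j$ be the event that $X$ is cheap for $\pi^j$, and put $\tau=k(\sigma+2\gamma)$.

The event in the lemma is contained in the union of the following three events.

*(i) $X_{\mathbf i}\in\mathcal E_{\mathbf i}$ and $p_k<e^{-\tau}$.* For each $\mathbf i$, this event has probability at most
$$|\mathcal E_{\mathbf i}|e^{-\tau}\le ne^{1-k\gamma}\le1/n,$$
where the last step uses (5).

*(ii) $p_k\ge e^{-\tau}$, $\imath(X)>k(\sigma+4\gamma)$, and some $F_j$ occurs.* Fix $j$ and a history with $p_j\ge e^{-\tau}$. This history determines $\pi^j$, which has at most $n^2$ cheap words in $\mathcal X$. A word with $\imath(x)>k(\sigma+4\gamma)$ has conditional probability at most $P(x)/p_j\le e^{-2k\gamma}$. Summing over $j$, the event has probability at most $kn^2e^{-2k\gamma}\le1/n$.

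*(iii) $p_k\ge e^{-\tau}$ and no $F_j$ occurs.* Condition on $X=x$. Then $F_j$ is determined by $i_1,\dots,i_j$. Define
$$\ell_j=\begin{cases}\sigma+4\gamma&\text{if }F_j\text{ occurs},\\[2pt] \ln\big(1/\pi^j_{i_{j+1}}(x_{i_{j+1}})\big)&\text{otherwise}.\end{cases}$$
Each $\ell_j$ lies in $[0,\ln n]$. Since $i_{j+1}$ is uniform, the definition of a cheap word gives
$$\mathbb E[\ell_j\,|\,i_1,\dots,i_j]\ge\sigma+4\gamma.$$
The probabilities were rounded up, so $\pi^j_{i_{j+1}}(x_{i_{j+1}})\ge p_{j+1}/p_j$. On event (iii), it follows that
$$\sum_{j<k}\ell_j\le\ln(1/p_k)\le k(\sigma+2\gamma).$$
By the Azuma–Hoeffding inequality and (5), this has probability at most $\exp(-2k\gamma^2/\ln^2n)\le1/n$.

Adding the three bounds proves the lemma. ∎
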